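# A Short Consistency Proof for Group-Sparse + Low-Rank Models in Polytomous Item Response Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Answers to a questionnaire can be dependent because the items interact directly or because they share latent traits. In fused latent and graphical models, the two effects appear as a group-sparse and a low-rank summand of one interaction matrix. A theorem of Nussbaum and Giesen states that a convex regularized likelihood problem estimates both summands and recovers the group support and the rank. It requires a minimum-gain and irrepresentability assumption on the Hessian, a small sampling error, weak regularization, and non-zero groups and eigenvalues that are not too small. We give a short proof with the same dependence on coherence and group sparsity. The remaining constants are explicit in the parameters of the assumption, the group size, and a curvature bound for the log-partition function. The closest earlier proofs combine Brouwer's fixed-point theorem with a non-convex auxiliary problem or a chart of the low-rank variety. We instead minimize the convex objective over a small ball, solve one linear system, and show by one inequality that the two resulting points coincide.

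## 1 Introduction

This work concerns models from polytomous *item response theory*, where $d$ test items with several possible answers each serve to measure a few latent traits. An observation is a point $x\in\mathcal X=\prod_{i=1}^d\{0,\dots,m_i\}$. It is encoded by the vector $\overline x\in\{0,1\}^m$ of the indicators $\mathbf 1[x_i=k]$ for $1\le k\le m_i$, where $m=\sum_i m_i$. After the traits have been integrated out, the model of [Nussbaum and Giesen, 2020] reads

$$p(x)\propto\exp\left\{\tfrac12\,\overline x^\top(S+L)\,\overline x\right\}.\tag{1}$$

The matrix $S\in\mathrm{Sym}(m)$ consists of *groups* $S_{ij}\in\mathbb R^{m_i\times m_j}$ of direct interactions, most of which vanish. The matrix $L\succeq0$ carries the effect of the traits and has low rank.

Let $\Sigma^n$ be the average of $\Sigma=\overline x\,\overline x^\top$ over $n$ independent observations. Up to scaling, the negative log-likelihood is

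$$\ell(\Theta)=a(\Theta)-\mathrm{tr}(\Theta\Sigma^n),\qquad a(\Theta)=2\log\sum_{x\in\mathcal X}\exp\left\{\tfrac12\,\overline x^\top\Theta\,\overline x\right\}.$$

The factor $2$ ensures that $\nabla a(\Theta)=\mathbb E_\Theta[\Sigma]$. For $\lambda,\gamma>0$, the two summands are estimated by solving

$$\min_{S,\ L\succeq0}\ \ell(S+L)+\lambda\left(\gamma\|S\|_{1,2}+\mathrm{tr}(L)\right),\tag{2}$$

where $\|S\|_{1,2}$ is the sum of the Frobenius norms of the groups.

Theorem 1 of [Nussbaum and Giesen, 2020] gives conditions under which this problem has a unique solution that is close to the true pair $(S^\star,L^\star)$ and has the correct group support and rank. Our goal is a short and complete proof of this theorem. We restate it in Section 4, where we also specify the constants that the original statement suppresses.

## 2 Contributions and Related Work

The usual route to such theorems is the *primal-dual witness* technique of [Wainwright, 2009]. One constructs a candidate with the right structure and then verifies that it is optimal. For a non-quadratic loss, [Ravikumar *et al.*, 2011] locate the candidate with Brouwer's fixed-point theorem.

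A low-rank component adds the difficulty that its tangent space moves with the candidate. [Chandrasekaran *et al.*, 2012] therefore solve a non-convex rank-constrained problem, linearize the constraint at its solution, and show that these two problems and the original one have the same solution. Brouwer's theorem is used for the linearized problem. [Nussbaum and Giesen, 2019] carry out this program for binary variables, and [Nussbaum and Giesen, 2020] outline it for Problem (2).

The most direct quantitative argument that we know is due to [Peng and Shen, 2026], who treat Gaussian models. They parametrize the candidate by a chart of the low-rank variety and solve the resulting nonlinear stationarity equations by Brouwer's theorem. Their hypotheses concern only the true tangent space. The same holds for the asymptotic, fixed-dimension result of [Chen *et al.*, 2016] on binary variables. General frameworks for model selection consistency are developed by [Lee *et al.*, 2015] and [Vaiter *et al.*, 2018].

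Our contribution is a proof that needs no fixed-point theorem, no chart, and no non-convex problem. We start from an arbitrary minimizer $w$ of the convex objective over a small ball, without knowing its support or rank. We freeze the leading eigenspace, the subgradient, and the Taylor remainder at $w$. This makes the stationarity equations linear. Their solution $\hat w$ lies inside the ball, so it can be inserted into the optimality condition for $w$. The resulting inequality forces $w=\hat w$. It yields at once the error bound, the absence of false groups, the rank, and the fact that the ball constraint is inactive.

Several ingredients are borrowed. For the Lasso with quadratic loss, [van de Geer and Bühlmann, 2009, Section 6] argue directly from the optimality conditions of the actual solution. Our key inequality extends their argument to a localized problem and a tangent space that depends on the solution. The point $\hat w$ is a single evaluation of a Newton-type map, similar to the maps to which the works above apply Brouwer's theorem. Localization by convexity is a standard device. The quantities $\mu$, $\xi$, and $\rho$ below come from [Chandrasekaran *et al.*, 2011] and [Chandrasekaran *et al.*, 2012]. Lemma 1 adapts the curvature bounds of the latter work, in the spirit of [Davis and Kahan, 1970], to perturbations that may increase the rank.

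## 3 Geometry of the Model

In this section, we fix notation and prove two facts about matrices near $L^\star$. Let $L^\star\succeq0$ have rank $r\ge1$ and smallest non-zero eigenvalue $\sigma_{\min}$. Let $\Pi^\star$ be the orthogonal projector onto its column space, and let $\mathrm{coh}(L^\star)=\max_i\|\Pi^\star e_i\|_2\le1$. The *group support* $\mathrm{gsupp}(S)$ is the set of pairs $(i,j)$ with $S_{ij}\ne0$. We write $s_{\min}$ for the smallest Frobenius norm of a non-zero group of $S^\star$, and we set $\eta=\max_i m_i$. Conditions on $s_{\min}$ are void if $S^\star=0$.

We denote the spectral norm by $\|\cdot\|$, the nuclear norm by $\|\cdot\|_*$, and the largest Frobenius norm of a group by $\|\cdot\|_{\infty,2}$. Pairs of symmetric matrices carry the trace inner product and the mutually dual norms

$$\Omega(M,N)=\gamma\|M\|_{1,2}+\|N\|_*,\qquad\|(M,N)\|_\gamma=\max\left\{\gamma^{-1}\|M\|_{\infty,2},\|N\|\right\}.$$

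The tangent space to the group-sparse variety at $S^\star$ is

$$\mathcal Q=\{M\in\mathrm{Sym}(m):\mathrm{gsupp}(M)\subseteq\mathrm{gsupp}(S^\star)\}.$$

If $\Pi$ projects onto the column space of a symmetric rank-$r$ matrix $L'$ and $\Pi^\perp=I-\Pi$, then the tangent space to the low-rank variety at $L'$ is

$$\mathcal T(L')=\{N\in\mathrm{Sym}(m):\Pi^\perp N\Pi^\perp=0\}.$$

The orthogonal projection onto its complement is $N\mapsto\Pi^\perp N\Pi^\perp$. We write $\mathcal T=\mathcal T(L^\star)$, and $\mathcal T'$ always denotes a tangent space at some rank-$r$ matrix. For $\mathcal J=\mathcal Q\times\mathcal T'$ and every pair $v$, the orthogonal projections therefore satisfy

$$\|P_{\mathcal J^\perp}v\|_\gamma\le\|v\|_\gamma,\qquad\|P_{\mathcal J}v\|_\gamma\le2\|v\|_\gamma.\tag{3}$$

To pass between the $\gamma$-norm and the spectral norm, we set

$$\mu=\max\{\|M\|:M\in\mathcal Q,\ \|M\|_{\infty,2}\le1\},\qquad\omega=\max\{1,\gamma\mu\},\qquad\chi=\max\{1,\sqrt\eta/\gamma\}.$$

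Let $DN=(N,N)$. Since every group has rank at most $\eta$, all $N\in\mathrm{Sym}(m)$ and $M\in\mathcal Q$ satisfy

$$\|DN\|_\gamma\le\chi\|N\|,\qquad\max\{\|M\|,\|N\|\}\le\omega\|(M,N)\|_\gamma.\tag{4}$$

Finally, the distance between tangent spaces is measured by $\rho(\mathcal T,\mathcal T')=\max_{\|N\|\le1}\|(P_{\mathcal T}-P_{\mathcal T'})N\|$.

Now let $L$ be a symmetric matrix of any rank with $\|L-L^\star\|\le t<\sigma_{\min}/2$. By Weyl's inequality, its $r$ largest eigenvalues $\sigma_1,\dots,\sigma_r$ exceed $t$, and the others lie in $[-t,t]$. Let $u_1,\dots,u_r$ be corresponding orthonormal eigenvectors and let $\Pi=\sum_i u_iu_i^\top$. We call $\mathcal T'=\mathcal T(\Pi L\Pi)$ the *leading tangent space* of $L$. The first lemma shows that it contains $L^\star$ up to an error of second order.

**Lemma 1.** *If $\|L-L^\star\|\le t<\sigma_{\min}/2$, then the leading tangent space $\mathcal T'$ of $L$ satisfies*

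$$\|P_{\mathcal T'^\perp}L^\star\|\le4t^2/\sigma_{\min},\qquad\rho(\mathcal T,\mathcal T')\le4t/\sigma_{\min}.$$

*Proof.* We have $\|\Pi^\perp L^\star\|\le\|\Pi^\perp L\|+t\le2t$, and the pseudoinverse $(L^\star)^+$ has norm $1/\sigma_{\min}$. The first bound follows from

$$\Pi^\perp L^\star\Pi^\perp=(\Pi^\perp L^\star)(L^\star)^+(L^\star\Pi^\perp).$$

Likewise, $\Pi^\perp\Pi^\star=(\Pi^\perp L^\star)(L^\star)^+$ has norm at most $2t/\sigma_{\min}$. For projectors of equal rank, this norm equals $\|\Pi-\Pi^\star\|$, as both are the sine of the largest principal angle [Stewart and Sun, 1990]. Exchanging the two projectors in $\Pi^\perp N\Pi^\perp$ one at a time gives $\rho(\mathcal T,\mathcal T')\le2\|\Pi-\Pi^\star\|$. ∎

The second lemma explains why we use the leading tangent space: subgradients of $\Omega$ split along it without error.

**Lemma 2.** *Let $L$ and $\mathcal T'$ be as in Lemma 1, let $\mathcal J=\mathcal Q\times\mathcal T'$, and let $w=(S,L)$ for any $S\in\mathrm{Sym}(m)$. Then every $z\in\partial\Omega(w)$ satisfies*

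$$\|P_{\mathcal J}z\|_\gamma\le1,\qquad\langle z,P_{\mathcal J^\perp}w\rangle=\Omega(P_{\mathcal J^\perp}w).$$

*Proof.* As a subgradient of a norm, $z=(Y,Z)$ satisfies $\|z\|_\gamma\le1$ and $\langle z,w\rangle=\Omega(w)$. Since $L$ commutes with $\Pi$, we have

$$w=(P_{\mathcal Q}S,0)+\sum_{i=1}^r(0,\sigma_iu_iu_i^\top)+P_{\mathcal J^\perp}w,$$

and $\Omega$ is additive over these summands. The inequality $\langle z,\cdot\rangle\le\Omega(\cdot)$ holds for each summand and is tight for their sum. Hence it is tight for each summand. This gives the second claim, and it gives $u_i^\top Zu_i=1$. Because $\|Z\|\le1$, we obtain $Zu_i=u_i$ and thus $P_{\mathcal T'}Z=\Pi Z+Z\Pi-\Pi Z\Pi=\Pi$. So $P_{\mathcal J}z=(P_{\mathcal Q}Y,\Pi)$ has $\gamma$-norm at most one. ∎

## 4 Consistency Analysis

### 4.1 Assumption and Statement

Let $\Theta^\star=S^\star+L^\star$ and $H^\star=\nabla^2\ell(\Theta^\star)$. On pairs, the Hessian acts as the self-adjoint positive semidefinite operator $\mathcal H(M,N)=DH^\star(M+N)$. For a given $\gamma$, we call $\mathcal T'$ *$(\alpha,\nu)$-stable* if all $v\in\mathcal J=\mathcal Q\times\mathcal T'$ satisfy

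$$\|P_{\mathcal J}\mathcal Hv\|_\gamma\ge\tfrac\alpha2\|v\|_\gamma,\tag{5}$$

$$\|P_{\mathcal J^\perp}\mathcal Hv\|_\gamma\le(1-\nu)\|P_{\mathcal J}\mathcal Hv\|_\gamma.\tag{6}$$

These are the minimum-gain and irrepresentability conditions of [Nussbaum and Giesen, 2020], whose assumption takes the following form.

**Assumption 1.** *There are $\alpha>0$, $\nu\in(0,1/2]$, and $0<\gamma_{\min}\le\gamma_{\max}$ such that, for each $\gamma\in[\gamma_{\min},\gamma_{\max}]$, all tangent spaces sufficiently close to $\mathcal T$ are $(\alpha,\nu)$-stable.*

The assumption persists when $\alpha$ is decreased, so we take $\alpha\le1$. The meaning of "sufficiently close" will not matter, because we only use that $\mathcal T$ itself is stable.

The original theorem does not list its constants. Besides $\alpha$, $\nu$, and $\eta$, ours involve two quantities. The first bounds the curvature of $a$. With the remainder $R(\Delta)=\nabla\ell(\Theta^\star+\Delta)-\nabla\ell(\Theta^\star)-H^\star\Delta$, we fix $h\ge1$ such that

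$$\|H^\star\Delta\|\le h\|\Delta\|\ \text{ for all }\Delta,\qquad\|R(\Delta)\|\le h\|\Delta\|^2\ \text{ for }\|\Delta\|\le1/h.\tag{7}$$

Such an $h$ exists because $a$ is smooth, and it does not depend on the data. In counting it as a constant, we follow [Nussbaum and Giesen, 2019], who hold the curvature of the problem fixed. This is a convention: $h$ can grow with $d$ along a family of models, and we do not claim bounds that are free of $h$.

The second quantity describes the position of the interval in Assumption 1:

$$K=\max\left\{1,\ \mathrm{coh}(L^\star)/\gamma_{\min},\ \mu\gamma_{\max}\right\}.$$

We show in Section 4.3 that $K$ is always bounded in terms of the parameters of Assumption 1. For the explicit interval of [Nussbaum and Giesen, 2019], it has a bound that involves neither sparsity nor coherence.

The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to suitable positive factors that depend only on $\alpha,\nu,\eta,h$, and $K$.

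**Theorem 1** ([Nussbaum and Giesen, 2020])**.** *Let the data come from Model (1) with parameters $S^\star$ and $L^\star\succeq0$ that satisfy Assumption 1. Let $\gamma\in[\gamma_{\min},\gamma_{\max}]$ and suppose that*

$$\lambda\lesssim\mathrm{coh}(L^\star),\qquad\|D\nabla\ell(\Theta^\star)\|_\gamma\lesssim\lambda,\qquad s_{\min}\gtrsim\frac{\lambda d}{|\mathrm{gsupp}(S^\star)|},\qquad\sigma_{\min}\gtrsim\frac{\lambda}{\mathrm{coh}(L^\star)}.$$

*Then Problem (2) has exactly one solution $(S_n,L_n)$, and*

*(a) $\|(S_n-S^\star,L_n-L^\star)\|_\gamma\lesssim\lambda$,*

*(b) $\mathrm{gsupp}(S_n)=\mathrm{gsupp}(S^\star)$ and $\mathrm{rank}(L_n)=\mathrm{rank}(L^\star)$.*

Since $\lambda>0$, the first condition excludes $L^\star=0$, so nothing was lost by taking $r\ge1$.

### 4.2 The Main Argument

We first prove a version with explicit constants.

**Theorem 2.** *Let $\gamma>0$, $\alpha\in(0,1]$, $\nu\in(0,1/2]$, and $0<\theta\le\nu\alpha/(256\chi\omega h)$. Suppose that every $\mathcal T'$ with $\rho(\mathcal T,\mathcal T')\le4\theta$ is $(\alpha,\nu)$-stable and that*

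$$0<\lambda\le\frac{\alpha\theta}{4\omega}\min\{1,\sigma_{\min}\},\qquad\|D\nabla\ell(\Theta^\star)\|_\gamma\le\frac{\nu\lambda}8.$$

*Then Problem (2) has exactly one solution $(S_n,L_n)$. It satisfies $S_n\in\mathcal Q$, $\mathrm{rank}(L_n)=r$, and $\|(S_n-S^\star,L_n-L^\star)\|_\gamma\le3\lambda/\alpha$.*

*Proof.* Set $t=4\omega\lambda/\alpha$. The hypotheses give

$$t\le\theta\min\{1,\sigma_{\min}\},\qquad4\chi h\theta t\le\nu\lambda/16.\tag{8}$$

In particular, $t<\sigma_{\min}/2$ and $2t\le1/h$. On all pairs of symmetric matrices, define the convex function

$$F(S,L)=\ell(S+L)+\lambda\Omega(S,L).$$

It agrees with the objective of Problem (2) when $L\succeq0$. Let $w^\star=(S^\star,L^\star)$, and let $w=(S,L)$ be *any* minimizer of $F$ over the compact convex set

$$\mathcal B=\{(S',L'):\|S'-S^\star\|\le t,\ \|L'-L^\star\|\le t\}.$$

**Step 1: The optimality condition.** By the first-order condition for minimizing a finite convex function over a convex set [Rockafellar, 1970, Theorems 23.8 and 27.4], there is $z\in\partial\Omega(w)$ such that $g=D\nabla\ell(S+L)+\lambda z$ satisfies

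$$\langle g,w-w'\rangle\le0\quad\text{for all }w'\in\mathcal B.\tag{9}$$

Let $\mathcal T'$ be the leading tangent space of $L$, let $\mathcal J=\mathcal Q\times\mathcal T'$, and let $C=P_{\mathcal T'^\perp}L^\star$. By Lemma 1 and (8), the space $\mathcal T'$ is $(\alpha,\nu)$-stable and $\|C\|\le4\theta t$. Since $w^\star=P_{\mathcal J}w^\star+(0,C)$, we can write

$$g=\mathcal H(w-P_{\mathcal J}w^\star)+e+\lambda z,\qquad e=D\big(\nabla\ell(\Theta^\star)+R(S+L-\Theta^\star)-H^\star C\big).$$

By (7), we have $\|R(S+L-\Theta^\star)\|\le4ht^2\le4h\theta t$ and $\|H^\star C\|\le4h\theta t$. Hence (4) and (8) yield

$$\|e\|_\gamma\le\nu\lambda/8+8\chi h\theta t\le\nu\lambda/4.$$

**Step 2: The linear system.** By (5), the map $P_{\mathcal J}\mathcal H:\mathcal J\to\mathcal J$ is injective and thus bijective. So there is $v\in\mathcal J$ with

$$\hat g:=\mathcal Hv+e+\lambda z\in\mathcal J^\perp.$$

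By (3) and Lemma 2, we have $\|P_{\mathcal J}\mathcal Hv\|_\gamma=\|P_{\mathcal J}(e+\lambda z)\|_\gamma\le(1+\nu/2)\lambda$. Now (5) gives $\|v\|_\gamma\le5\lambda/(2\alpha)$, while (6) and (3) give

$$\|P_{\mathcal J^\perp}(\mathcal Hv+e)\|_\gamma\le(1-\nu)(1+\nu/2)\lambda+\nu\lambda/4\le(1-\nu/4)\lambda.\tag{10}$$

Put $\hat w=P_{\mathcal J}w^\star+v\in\mathcal J$. Since $\|C\|\le4\theta t\le\lambda/(2\alpha)$ by (8), we obtain

$$\|\hat w-w^\star\|_\gamma\le\|v\|_\gamma+\|C\|\le3\lambda/\alpha.\tag{11}$$

By (4), both components of $\hat w-w^\star$ have spectral norm at most $3t/4$. Thus $\hat w$ lies in the interior of $\mathcal B$.

**Step 3: The two points coincide.** We insert $w'=\hat w$ into (9). Let $w^\perp=P_{\mathcal J^\perp}w$. Because $g=\mathcal H(w-\hat w)+\hat g$ with $\hat g\in\mathcal J^\perp$ and $\hat w\in\mathcal J$, we get

$$\begin{aligned}0&\ge\langle\mathcal H(w-\hat w),w-\hat w\rangle+\langle\mathcal Hv+e,w^\perp\rangle+\lambda\langle z,w^\perp\rangle\\&\ge\langle\mathcal H(w-\hat w),w-\hat w\rangle+\frac{\nu\lambda}4\,\Omega(w^\perp).\end{aligned}\tag{12}$$

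The second line uses (10), the duality of the two norms, and Lemma 2. Both terms in that line are non-negative, so both vanish. Hence $w\in\mathcal J$, and $\mathcal H(w-\hat w)=0$ because $\mathcal H$ is positive semidefinite. By (5), it follows that $w=\hat w$.

Thus $w$ is interior to $\mathcal B$ and obeys (11). Moreover, $w\in\mathcal J$ means that $S\in\mathcal Q$ and that $L=\sum_{i=1}^r\sigma_iu_iu_i^\top$ is positive semidefinite of rank $r$.

**Step 4: Global optimality and uniqueness.** Every minimizer of $F$ over $\mathcal B$ is interior and therefore a global minimizer. The set of global minimizers is convex, meets $\mathcal B$, and avoids the boundary of $\mathcal B$. So it lies in $\mathcal B$, and Step 3 applies to all its elements.

Let $w_1=(S_1,L_1)$ and $w_2=(S_2,L_2)$ be global minimizers. Their midpoint is one as well, and we let $\mathcal J$ be its space from Step 1. As $L_1,L_2\succeq0$, their column spaces are contained in that of $(L_1+L_2)/2$. Hence $w_1-w_2\in\mathcal J$.

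The function $F$ is constant on the segment from $w_1$ to $w_2$, so both of its convex summands are affine there. The second derivative of $\ell$ at $\Theta$ in the direction $\Delta=S_1+L_1-S_2-L_2$ is $\frac12\mathrm{Var}_\Theta(\overline x^\top\Delta\overline x)$. It vanishes at the midpoint, and hence also at $\Theta^\star$, since all distributions (1) have full support. Therefore $\mathcal H(w_1-w_2)=0$, and (5) gives $w_1=w_2$.

The unique minimizer of $F$ has $L\succeq0$, so it is also the unique solution to Problem (2). ∎

### 4.3 From Theorem 2 to Theorem 1

Assumption 1 leaves the size of the neighborhood of $\mathcal T$ open. The next lemma shows that a large enough one is always available.

**Lemma 3.** *If $\mathcal T$ is $(\alpha,\nu)$-stable with $\alpha\in(0,1]$ and $\nu\in(0,1/2]$, then every $\mathcal T'$ with $\rho=\rho(\mathcal T,\mathcal T')\le\nu\alpha/(64\chi\omega h)$ is $(\alpha/2,\nu/2)$-stable.*

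*Proof.* Let $\mathcal J=\mathcal Q\times\mathcal T$ and $\mathcal J'=\mathcal Q\times\mathcal T'$. Take $v'=(M,N)\in\mathcal J'$ with $\|v'\|_\gamma=1$, and put $v=(M,P_{\mathcal T}N)$. Then $\|N-P_{\mathcal T}N\|\le\rho$ and $\|M+N\|\le2\omega$. By (3), (4), and (7),

$$\|P_{\mathcal J}\mathcal Hv-P_{\mathcal J'}\mathcal Hv'\|_\gamma\le\|P_{\mathcal J}\mathcal H(v-v')\|_\gamma+\|(P_{\mathcal J}-P_{\mathcal J'})\mathcal Hv'\|_\gamma\le2\chi h\rho+2\omega h\rho\le\delta,$$

where $\delta=\nu\alpha/16$. The same bound holds for the complementary projections. Hence $q=\|P_{\mathcal J'}\mathcal Hv'\|_\gamma$ satisfies $q\ge\frac\alpha2(1-\rho)-\delta\ge\alpha/4$, and

$$\|P_{\mathcal J'^\perp}\mathcal Hv'\|_\gamma\le(1-\nu)(q+\delta)+\delta\le(1-\nu)q+\nu\alpha/8\le(1-\nu/2)q.\qquad∎$$

*Proof of Theorem 1.* By Lemma 3, the stability hypothesis of Theorem 2 holds with $(\alpha/2,\nu/2)$ in place of $(\alpha,\nu)$ and with $\theta=\nu\alpha/(1024\chi\omega h)$. The definition of $K$ gives $\omega\le K$ and $\chi\le\sqrt\eta K/\mathrm{coh}(L^\star)$. So the other hypotheses hold as soon as

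$$\lambda\le\frac{\nu\alpha^2}{2^{13}\sqrt\eta\,K^3h}\,\mathrm{coh}(L^\star)\min\{1,\sigma_{\min}\},\qquad\|D\nabla\ell(\Theta^\star)\|_\gamma\le\frac{\nu\lambda}{16}.\tag{13}$$

These are the conditions of Theorem 1 on $\lambda$, $\sigma_{\min}$, and the sampling error. We obtain uniqueness, the correct rank, $S_n\in\mathcal Q$, and (a) with the bound $6\lambda/\alpha$.

It remains to show that no group of $S^\star$ is lost, where we may assume $S^\star\ne0$. Let $A\in\mathcal Q$ have a one in the top left corner of each group in $\mathrm{gsupp}(S^\star)$ and zeros elsewhere. Let $y\in\mathbb R^m$ have a one in the first coordinate of each item and zeros elsewhere. Then $\mu\ge y^\top Ay/\|y\|_2^2=|\mathrm{gsupp}(S^\star)|/d$. Since $\gamma\le K/\mu$, it follows that

$$\|S_n-S^\star\|_{\infty,2}\le\frac{6\gamma\lambda}\alpha\le\frac{6K}\alpha\cdot\frac{\lambda d}{|\mathrm{gsupp}(S^\star)|}.$$

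The condition on $s_{\min}$, taken with the constant $7K/\alpha$, makes this smaller than $s_{\min}$. ∎

We add two comments on the constant $K$. Neither is needed for the proof above.

First, Assumption 1 alone implies $K\le\max\{1,1/\gamma_{\min}\}$. As $\mathrm{coh}(L^\star)\le1$, it suffices to show $\mu\gamma^2\le1$ for $\gamma=\gamma_{\max}$ and $S^\star\ne0$. Let $k$ be the largest number of non-zero groups in a row of $S^\star$. By (5), some $(M,N)\in\mathcal Q\times\mathcal T$ gives a matrix $Z=H^\star(M+N)$ with $P_{\mathcal Q}Z=\gamma A$ and $P_{\mathcal T}Z=0$. By (6), $\|Z\|\le1$. One row of $Z$ has at least $k$ entries equal to $\gamma$, so $k\gamma^2\le1$. Finally, $\mu\le k$, because $\sum_{(i,j)\in\mathrm{gsupp}(S^\star)}\|y_i\|_2\|y_j\|_2\le k\|y\|_2^2$ for every vector $y$ with blocks $y_i\in\mathbb R^{m_i}$.

Second, $K$ can stay bounded when $\gamma_{\min}$ tends to zero. Written with group norms, the interval of [Nussbaum and Giesen, 2019] is

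$$\gamma_{\min}=\frac{3\beta(2-\nu)\xi}{\nu\alpha},\qquad\gamma_{\max}=\frac{\nu\alpha}{2\beta(2-\nu)\mu}.$$

Here $\beta$ is one of their fixed Hessian constants and $\xi=\max\{\|N\|_{\infty,2}:N\in\mathcal T,\|N\|\le1\}$. The matrices $N=(ue_i^\top+e_iu^\top)/2$, for unit vectors $u$ in the column space of $L^\star$, show that $\xi\ge\mathrm{coh}(L^\star)$. Hence $K\le\max\{1,\alpha/\beta\}$. That work also specifies the neighborhood as $\rho(\mathcal T,\mathcal T')\le\xi/2$. With this neighborhood Lemma 3 can be skipped, since Theorem 2 applies directly with $\theta=\min\{\xi/8,\nu\alpha/(256\chi\omega h)\}\gtrsim\mathrm{coh}(L^\star)$.

### 4.4 The Sampling Error

For completeness, we derive the probabilistic form of the result by a standard concentration argument. Its constants also depend on $\tau=\max\{1,\|\mathbb E[\Sigma]\|\}$, which, like $h$, can grow with $d$.

**Corollary 1.** *Let $m\ge2$ and $\kappa\ge1$, and let*

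$$\lambda\asymp\frac\eta{\mathrm{coh}(L^\star)}\sqrt{\frac{\kappa d\log m}n},\qquad n\gtrsim\frac{\kappa\eta^2d\log m}{\mathrm{coh}(L^\star)^4},$$

*with sufficiently large constants. Suppose that Assumption 1 and the conditions of Theorem 1 on $\gamma$, $s_{\min}$, and $\sigma_{\min}$ hold. Then the conclusions of Theorem 1 hold with probability at least $1-m^{-\kappa}$.*

*Proof.* We use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.4]. For independent centered symmetric $m\times m$ matrices with $\|X_k\|\le b$ and $\|\sum_k\mathbb E X_k^2\|\le V$, it gives

$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge s\Big)\le2m\exp\Big(-\frac{s^2/2}{V+bs/3}\Big).$$

Take $X_k=\overline x^{(k)}\overline x^{(k)\top}-\mathbb E[\Sigma]$. Since $\|\overline x\|_2^2\le d$, we have $\|X_k\|\le d$ and $\mathbb EX_k^2\preceq d\,\mathbb E[\Sigma]$. So we may use $b=d$ and $V=nd\tau$.

Let $\varepsilon=\sqrt{8\kappa\tau d\log m/n}$. The bound on $n$ ensures $\varepsilon\le\tau$. With $s=n\varepsilon$, we find that $\|\nabla\ell(\Theta^\star)\|=\|\mathbb E[\Sigma]-\Sigma^n\|\le\varepsilon$ except with probability $2m^{1-3\kappa}\le m^{-\kappa}$. On this event,

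$$\|D\nabla\ell(\Theta^\star)\|_\gamma\le\chi\varepsilon\le\frac{\sqrt\eta K\varepsilon}{\mathrm{coh}(L^\star)}\le\frac{\nu\lambda}{16}$$

if the constant in $\lambda$ is large enough. Choosing the constant in the bound on $n$ afterwards gives $\lambda\lesssim\mathrm{coh}(L^\star)$, so Theorem 1 applies. ∎

## 5 Conclusion

We gave a short proof of the consistency theorem for group-sparse + low-rank item response models under its minimum-gain and irrepresentability assumption. The curvature of the low-rank variety enters the main argument only through Lemma 1. One linear system and Inequality (12) replace the nonlinear construction of a witness. The proof needs the assumption only at the true tangent space, and (13) shows how the problem-specific constants enter. How these constants behave for concrete families of models with many items is a separate question that we have not addressed.

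## References

[Chandrasekaran *et al.*, 2011] Venkat Chandrasekaran, Sujay Sanghavi, Pablo A. Parrilo, and Alan S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2):572–596, 2011.

[Chandrasekaran *et al.*, 2012] Venkat Chandrasekaran, Pablo A. Parrilo, and Alan S. Willsky. Latent variable graphical model selection via convex optimization. *The Annals of Statistics*, 40(4):1935–1967, 2012.

[Chen *et al.*, 2016] Yunxiao Chen, Xiaoou Li, Jingchen Liu, and Zhiliang Ying. A fused latent and graphical model for multivariate binary data. arXiv:1606.08925, 2016.

[Davis and Kahan, 1970] Chandler Davis and William M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[Lee *et al.*, 2015] Jason D. Lee, Yuekai Sun, and Jonathan E. Taylor. On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics*, 9(1):608–642, 2015.

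[Nussbaum and Giesen, 2019] Frank Nussbaum and Joachim Giesen. Ising models with latent conditional Gaussian variables. In *Proceedings of the 30th International Conference on Algorithmic Learning Theory*, 2019. arXiv:1901.09712.

[Nussbaum and Giesen, 2020] Frank Nussbaum and Joachim Giesen. Disentangling direct and indirect interactions in polytomous item response theory models. In *Proceedings of the Twenty-Ninth International Joint Conference on Artificial Intelligence*, pages 2241–2247, 2020.

[Peng and Shen, 2026] Chuansen Peng and Xiaojing Shen. Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010, 2026.

[Ravikumar *et al.*, 2011] Pradeep Ravikumar, Martin J. Wainwright, Garvesh Raskutti, and Bin Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

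[Rockafellar, 1970] R. Tyrrell Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[Stewart and Sun, 1990] G. W. Stewart and Ji-guang Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[Tropp, 2012] Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[Vaiter *et al.*, 2018] Samuel Vaiter, Gabriel Peyré, and Jalal Fadili. Model consistency of partly smooth regularizers. *IEEE Transactions on Information Theory*, 64(3):1725–1737, 2018.

[van de Geer and Bühlmann, 2009] Sara A. van de Geer and Peter Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

[Wainwright, 2009] Martin J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.
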